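\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Reliability of the deep multi-FBSDE loss]{A Necessary and Sufficient Condition for the Reliability of the Deep Multi-FBSDE Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On strongly coupled control problems, the deep BSDE method can reach a small loss at a wrong solution. The deep multi-FBSDE method adds the losses of several forward drifts to prevent this, and which drifts suffice was left open. We settle the question for Hamilton--Jacobi--Bellman and Isaacs equations with constant nondegenerate diffusion and a constant quadratic part. Each drift determines a symmetric matrix, and the loss controls the error if and only if one of these matrices is positive semidefinite and one is negative semidefinite. In that case we obtain an a posteriori estimate without weak coupling, a short horizon, or a bound on the networks. Otherwise a whole half-line of wrong values has vanishing loss. We also prove that, for networks with inputs $(X,Y)$, the minimizers of the standard coupled loss diverge to $+\infty$ on the benchmark of Han, Jentzen and E as the time step tends to zero.
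\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Hamilton--Jacobi--Bellman (HJB) and Isaacs equations describe the values of stochastic control problems and games. Their dimension is that of the state, so grid-based solvers are rarely affordable. The deep BSDE method~\cite{EHJ,HJE} works instead with a forward--backward stochastic differential equation (FBSDE). It treats the initial value as a trainable number, represents the gradient by neural networks, simulates both components forward in time, and minimizes the mean squared mismatch in the terminal condition. Since the true error cannot be observed, the method is justified by a posteriori estimates, which bound the error by the loss.

Such estimates are known for decoupled equations with Lipschitz drivers~\cite{BS}, under weak coupling or monotonicity~\cite{HL,NHO,RSZ,CLX}, and for drifts that do not involve the gradient~\cite{JL}. The closest result is due to Bender and Flierl~\cite{BF}. They allow strong coupling and a variable diffusion coefficient. They require a bounded drift and a Lipschitz driver, and their constants grow exponentially with prescribed bounds on the networks. A control problem with quadratic cost has a drift that is linear in the gradient and a driver that is quadratic in it, so it lies outside all of these results.

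For such problems the method is known to be fragile. Andersson, Andersson and Oosterlee~\cite{AAO1} observed small losses at initial values far above the true one, and it is suggested in~\cite{BF} that the growth of the coefficients is responsible. In~\cite{AAO2}, the same three authors use the fact that one PDE is represented by many FBSDEs, one for each forward drift (see also~\cite{NR}). Their \emph{deep multi-FBSDE method} minimizes the sum of the losses of $K$ such representations, and it performs well in experiments. They leave the choice of $K$ and of the drifts open for theoretical study, and they note that the failure of the single coupled loss lacks a theoretical explanation~\cite[Sections 3.2 and 4.1.1]{AAO2}. Both problems lead to one question:
\begin{center}
\textbf{For which families of forward drifts does a small loss force an accurate solution?}
\end{center}

We answer it for Hamiltonians $-\frac12 z^\top Az$ plus lower-order terms and drifts $-\Lambda_kz$ plus bounded terms, where $z$ stands for the gradient. The symmetric matrix $A$ may be singular or indefinite, and the matrices $\Lambda_1,\dots,\Lambda_K$ are arbitrary. Only the matrices
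\begin{equation}\label{eq:S}
S_k:=\tfrac12\big(\Lambda_k+\Lambda_k^\top-A\big)
\end{equation}
matter. With $u_0$ the true value, the initial values at which the loss can be driven to zero are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & some $S_j\preceq0$ & no $S_j\preceq0$\\
\midrule
some $S_i\succeq0$ & $\{u_0\}$ & $[u_0,\infty)$\\
no $S_i\succeq0$ & $(-\infty,u_0]$ & $\R$\\
\bottomrule
\end{tabular}
\end{center}

Our counterexamples place a large mismatch on a rare event, which costs little in $L^2$ and still changes the value. Concentrated perturbations have been used against $L^2$ physics-informed losses for HJB equations~\cite{WLHW} and for the BGK model~\cite{KSCL}, where a small tail carries a fixed moment. It is also known that a quadratic BSDE can have a continuum of square-integrable solutions~\cite{FMW}. The additional difficulty here is that one feedback, which sees only the current state, must defeat $K$ sampling laws that all depend on that feedback.

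Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:counter} we prove that the semidefiniteness condition is necessary, for every terminal condition under consideration and every horizon.
\item In Section~\ref{sec:stability} we prove that it is sufficient, with an estimate for both the value and the gradient. To our knowledge this is the first error estimate for the deep multi-FBSDE method. It also shows that a single drift always suffices, namely $\Lambda=A/2$.
\item In Section~\ref{sec:minimizers} we show that exact optimization does not rescue the coupled loss. For networks with inputs $(X,Y)$, its minimizers diverge on the benchmark of~\cite{HJE} in every dimension. For networks with input $X$, they can be wrong on all grids up to a size exponential in the inverse noise variance.
\end{itemize}

\section{Preliminaries}

\subsection{HJB and Isaacs Equations}
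We consider
\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\Delta u+H(t,x,\nabla u)=0\quad\text{on }[0,T)\times\R^d,\qquad u(T,\cdot)=g,
\end{equation}
and wish to compute $u_0:=u(0,0)$. A constant invertible diffusion matrix reduces to this case by a linear change of variables. Throughout, we assume the following for some constant $L$.
\begin{itemize}
\item[(A1)] $H(t,x,z)=-\frac12z^\top Az+H_0(t,x,z)$, where $A$ is symmetric and
\[
|H_0(t,x,z)-H_0(t',x',z')|\le L|z-z'|+L(1+|z|)\big(|t-t'|^{1/2}+|x-x'|\big).
\]
\item[(A2)] Equation~\eqref{eq:pde} has a solution $u\in C^{1,2}([0,T)\times\R^d)\cap C([0,T]\times\R^d)$ with $|\nabla u|\le L$.
\end{itemize}
A control that enters the drift through a matrix $B$ and has quadratic cost gives $A=BB^\top$. A zero-sum game gives $A=B_1B_1^\top-B_2B_2^\top$. If $A=I$ and $H_0=0$, then (A2) holds for every $L$-Lipschitz $g$, because $u(t,\cdot)=-\log P_{T-t}e^{-g}$. Here $P_t$ is the heat semigroup generated by $\frac12\Delta$.

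\subsection{The Deep Multi-FBSDE Method}
Fix drifts $\theta_1,\dots,\theta_K$ such that
\begin{itemize}
\item[(A3)] $\theta_k(t,x,z)=-\Lambda_kz+b_k(t,x,z)$, where $\Lambda_k\in\R^{d\times d}$ and $b_k$ is continuous with $|b_k|\le L$.
\end{itemize}
Let $h=T/N$ and $t_n=nh$, and let $\Delta W_n$ be the increments of a Brownian motion $W$. A \emph{control} is a family $\zeta=(\zeta_n)_{n<N}$ of Borel maps of polynomial growth. Given $y\in\R$, a control and an index $k$, set $X_0=0$, $Y_0=y$, $Z_n=\zeta_n(X_0,\dots,X_n)$ and
\begin{equation}\label{eq:scheme}
\begin{aligned}
X_{n+1}&=X_n+h\,\theta_k(t_n,X_n,Z_n)+\Delta W_n,\\
Y_{n+1}&=Y_n-h\,H(t_n,X_n,Z_n)+Z_n\cdot(X_{n+1}-X_n).
\end{aligned}
\end{equation}
This is the Euler scheme for the FBSDE with drift $\theta_k$ and driver $H-\theta_k\cdot z$. The quadratic part of this driver is $z^\top S_kz$. The loss is
\[
\cL_N(y,\zeta):=\sum_{k=1}^K\cL_{N,k}(y,\zeta),\qquad \cL_{N,k}(y,\zeta):=\E|Y_N-g(X_N)|^2,
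\]
where the $k$th term uses the drift $\theta_k$. For $K=1$, the choice $\Lambda_1=0$ corresponds to the decoupled method of~\cite{HJE}, and $\Lambda_1=A$ to the coupled method examined in~\cite{AAO1}.

We call $\zeta$ a \emph{state feedback} if $Z_n$ depends on $X_n$ only, as in~\cite{HJE,AAO2}. Since $Y_n$ is a function of $y$ and $X_0,\dots,X_n$, controls also include the networks with inputs $(X_n,Y_n)$ used in~\cite{HL,JPPZ}.

\begin{definition}
A number $y$ is a \emph{zero-loss value} if $\liminf_{N\to\infty}\inf_\zeta\cL_N(y,\zeta)=0$.
\end{definition}

We will build counterexamples in continuous time. Let $\zeta:[0,T)\times\R^d\to\R^d$ be bounded, Borel, and continuous outside finitely many times. Let $\PP_k$ be the law on path space of the weak solution of $dX_t=\theta_k(t,X_t,\zeta(t,X_t))\,dt+dW_t$ with $X_0=0$. These laws are equivalent to Wiener measure, so the process
\[
Y_t=y-\int_0^tH(s,X_s,\zeta(s,X_s))\,ds+\int_0^t\zeta(s,X_s)\cdot dX_s
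\]
is the same under all of them.

\begin{lemma}\label{lem:disc}
For the state feedback $\zeta_n=\zeta(t_n,\cdot)$, we have $\cL_{N,k}\to\E_k|Y_T-g(X_T)|^2$ as $N\to\infty$. In particular, $u_0$ is a zero-loss value.
\end{lemma}
\begin{proof}
By Girsanov's theorem, the claimed limit is $\E[\rho\,\mathcal R^2]$ under Wiener measure, where $\rho=\exp(\int\theta_k\cdot dX-\frac12\int|\theta_k|^2dt)$ and $\mathcal R=Y_T-g(X_T)$. Likewise $\cL_{N,k}=\E[\rho_N\mathcal R_N^2]$, with all integrands frozen at the last grid point. Along every continuous path the frozen integrands converge for almost every $t$. They are uniformly bounded, except for $H$, which is dominated by $C(1+\sup_t|X_t|)$. Hence $\mathcal R_N\to\mathcal R$ and $\rho_N\to\rho$ in probability, and both sequences are bounded in every $L^p$ with $p<\infty$. This proves the limit. For $y=u_0$ and $\zeta=\nabla u$, It\^o's formula gives $Y_T=g(X_T)$.
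\end{proof}

We use two standard facts on relative entropy. The law of a Brownian motion with an adapted drift $\mu$ has relative entropy at most $\frac12\E\int|\mu_t|^2dt$ with respect to Wiener measure; see~\cite{Lehec}. Moreover, for every event $B$,
\begin{equation}\label{eq:entropy}
\PP(B)\log\frac1{\PP'(B)}\le\KL(\PP\,|\,\PP')+\log2 .
\end{equation}

\section{Limitations of the Multi-FBSDE Loss}\label{sec:counter}

In this section we prove the necessity of the condition.

\begin{theorem}[Spurious Values]\label{thm:counter}
If no $S_k$ is negative semidefinite, every $y>u_0$ is a zero-loss value. If no $S_k$ is positive semidefinite, every $y<u_0$ is a zero-loss value. In both cases there are bounded continuous state feedbacks $\zeta^N$, with bounds that may depend on $N$, such that $\cL_N(y,\zeta^N)\to0$.
\end{theorem}

The error $E_t=Y_t-u(t,X_t)$ starts at $y-u_0$, and we remove it in $K$ short stages. Stage $k$ brings it close to zero with high probability under $\PP_k$, although it may enlarge it under the other laws. A state feedback cannot observe $E_t$, so we keep $E_t$ close to a known function of $(t,X_t)$. Each stage uses a periodic profile whose period is much smaller than those of the earlier stages.

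\subsection{A Periodic Profile}
Let $\TT=\R/\mathbb Z$. The following profile is almost constant initially and almost two-valued at the end.

\begin{lemma}\label{lem:cell}
Let $a\in\R$, $0<M<M'$ and $\eps>0$. There is a smooth map $\pi:[0,M]\to[0,1]$ with the following property. For every sufficiently small $\eta>0$, there are $\vartheta\ge1$ and a smooth function $w:[0,\vartheta]\times\TT\times[0,M]\to[0,M']$, written $w(r,\xi,m)$, such that
\begin{enumerate}
\item $\partial_rw+\frac12\partial_\xi^2w=\frac a2(\partial_\xi w)^2$;
\item $|w(0,\xi,m)-m|\le\eps$, and $w(r,\xi,0)=0$;
\item $w(\vartheta,\xi,m)\in\{0,M'\}$ whenever $\operatorname{dist}_\TT(\xi,\{0,\pi(m)\})>\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Phi(v)=\int_0^ve^{-as}ds$ and $\pi(m)=\Phi(m)/\Phi(M')$. Let $\varphi_\eta$ be a smooth probability density on $\TT$ supported in $[-\eta,\eta]$. Define
\[
\Psi(\xi,m)=M'\int_0^{\pi(m)}\varphi_\eta(\xi-\xi')\,d\xi',\qquad
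w(r,\cdot,m)=\Phi^{-1}\big(P_{\vartheta-r}\Phi(\Psi(\cdot,m))\big).
\]
The argument of $\Phi^{-1}$ lies in $[0,\Phi(M')]$, so $w$ is smooth with values in $[0,M']$. Property (1) holds because $\Phi(w)$ solves the backward heat equation and $\Phi''=-a\Phi'$. At distance more than $\eta$ from $0$ and $\pi(m)$, we have $\Psi=M'\mathbf 1_{[0,\pi(m)]}$. This gives (3), and also
\[
\Big|\int_\TT\Phi(\Psi(\xi,m))\,d\xi-\Phi(m)\Big|\le4\eta\,\Phi(M').
\]
As $\vartheta\to\infty$, the function $P_\vartheta\Phi(\Psi)$ converges to this integral, uniformly in $(\xi,m)$. Since $\Phi^{-1}$ is Lipschitz on $[0,\Phi(M')]$ and $\Psi(\cdot,0)=0$, property (2) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}
Replacing $u$, $g$, $H(t,x,z)$ and $\theta_k(t,x,z)$ by $-u$, $-g$, $-H(t,x,-z)$ and $\theta_k(t,x,-z)$ changes the sign of every $S_k$. The new loss at $(-y,-\zeta)$ is the old loss at $(y,\zeta)$. It therefore suffices to prove the first statement.

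Choose unit vectors $e_k$ with $s_k:=e_k^\top S_ke_k>0$, and let $\delta=y-u_0>0$. Fix $R>2$ and $\eps\in(0,1)$, and put $M_k=\delta+kR$. Start from $\tau_0=0$ and $v_0\equiv\delta$. At stage $k=1,\dots,K$ we construct a time $\tau_k$, the feedback on $[\tau_{k-1},\tau_k)$, a smooth function $v_k:\R^d\to[0,M_k]$ with bounded derivatives, and a radius $\varrho_k>0$.

\medskip\noindent\emph{Step 1: Definition of stage $k$.}
Apply Lemma~\ref{lem:cell} with $a=e_k^\top Ae_k$, $M=M_{k-1}$ and $M'=M_k$. Take $\eta<1/13$ small enough for the lemma and for
\begin{equation}\label{eq:eta}
\frac{\kappa+\log2}{\log(1/(13\eta))}\le\eps,\qquad
\kappa:=\|\Lambda_k\|^2\,\frac{M_{k-1}+2}{s_k}+TL^2(1+\|\Lambda_k\|)^2 .
\end{equation}
This fixes $\vartheta$ and $w$. For a small period $\ell>0$, set $\tau_k=\tau_{k-1}+\vartheta\ell^2<T$ and
\[
V(t,x)=w\Big(\frac{t-\tau_{k-1}}{\ell^2},\ \frac{e_k\cdot x}{\ell},\ v_{k-1}(x)\Big),\qquad v_k=V(\tau_k,\cdot).
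\]
On $[\tau_{k-1},\tau_k)$ we use the feedback $\zeta=\nabla u+\nabla V$. By Lemma~\ref{lem:cell}(2),
\begin{equation}\label{eq:zero}
|V(\tau_{k-1},\cdot)-v_{k-1}|\le\eps,\qquad\text{and}\qquad v_{k-1}(x)=0\ \Longrightarrow\ v_k(x)=0 .
\end{equation}
Steps 2--4 impose finitely many smallness conditions on $\ell$. The constants in $O(\cdot)$ are deterministic and independent of $\ell$, $t$ and $x$. The chain rule and Lemma~\ref{lem:cell}(1) give
\begin{equation}\label{eq:V}
\nabla V=\ell^{-1}(\partial_\xi w)\,e_k+O(1),\qquad
\partial_tV+\tfrac12\Delta V=\tfrac12\nabla V^\top A\nabla V+O(\ell^{-1}).
\end{equation}
The stage has length $\vartheta\ell^2$, so a term $O(\ell^{-1})$ integrates to $O(\ell)$.

\medskip\noindent\emph{Step 2: Behavior under all the laws.}
By It\^o's formula, \eqref{eq:pde} and (A1),
\[
dE_t=\nabla V\cdot dX_t-\big[H(t,X_t,\nabla u+\nabla V)-H(t,X_t,\nabla u)\big]dt
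=\nabla V\cdot dX_t+\big[\tfrac12\nabla V^\top A\nabla V+O(\ell^{-1})\big]dt .
\]
By~\eqref{eq:V}, the differential $dV(t,X_t)$ has the same form, and the stochastic integrals cancel in the difference. Together with~\eqref{eq:zero}, this shows for small $\ell$ that, almost surely,
\begin{equation}\label{eq:track}
|E_{\tau_k}-v_k(X_{\tau_k})|\le|E_{\tau_{k-1}}-v_{k-1}(X_{\tau_{k-1}})|+2\eps .
\end{equation}
All the drifts are $O(\ell^{-1})$ during the stage. For small $\ell$ we therefore also have
\begin{equation}\label{eq:move}
\PP_j\big(|X_{\tau_k}-X_{\tau_{k-1}}|>\varrho_j/K\big)\le\eps\qquad\text{for all }j<k .
\end{equation}

\medskip\noindent\emph{Step 3: Under $\PP_k$, the upper level is rare.}
By~\eqref{eq:V}, $\nabla V^\top S_k\nabla V=s_k|\nabla V|^2+O(\ell^{-1})$. Inserting $dX_t=(-\Lambda_k\nabla V+O(1))\,dt+dW_t$ into $dV(t,X_t)$, we obtain for small $\ell$
\[
0\le v_k(X_{\tau_k})\le M_{k-1}+2+\int_{\tau_{k-1}}^{\tau_k}\nabla V\cdot dW_t-s_k\int_{\tau_{k-1}}^{\tau_k}|\nabla V|^2dt .
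\]
The exponential of $2s_k$ times the last two terms has mean one. Markov's inequality gives the first bound below, and taking expectations gives the second:
\begin{equation}\label{eq:top}
\PP_k\big(v_k(X_{\tau_k})=M_k\big)\le e^{-2s_k(R-2)},\qquad
\E_k\int_{\tau_{k-1}}^{\tau_k}|\nabla V|^2dt\le\frac{M_{k-1}+2}{s_k}.
\end{equation}

\medskip\noindent\emph{Step 4: Under $\PP_k$, intermediate levels are rare.}
Consider the closed set
\[
B_k=\big\{x:\ \operatorname{dist}_\TT\big(e_k\cdot x/\ell,\ \{0,\pi(v_{k-1}(x))\}\big)\le\eta\big\}.
\]
Let $\PP'$ be the law under which $X$ follows $\PP_k$ until $\tau_{k-1}$ and is a Brownian motion afterwards. By~\eqref{eq:top}, the restrictions to $[0,\tau_k]$ satisfy
\[
\KL(\PP_k\,|\,\PP')\le\tfrac12\E_k\int_{\tau_{k-1}}^{\tau_k}|\theta_k|^2dt\le\kappa .
\]
Under $\PP'$ and given $X_{\tau_{k-1}}$, the variable $e_k\cdot X_{\tau_k}/\ell$ is Gaussian with variance $\vartheta\ge1$. Its density on $\TT$ is therefore at most $2$. Since $\pi\circ v_{k-1}$ is Lipschitz, for small $\ell$ its values at $X_{\tau_k}$ and $X_{\tau_{k-1}}$ differ by more than $\eta$ with $\PP'$-probability at most $\eta$. Hence
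\[
\PP'(X_{\tau_k}\in B_k)\le2(2\eta+4\eta)+\eta=13\eta .
\]
Now~\eqref{eq:entropy} and~\eqref{eq:eta} give $\PP_k(X_{\tau_k}\in B_k)\le\eps$.

We fix $\ell$. By Lemma~\ref{lem:cell}(3), $v_k$ vanishes outside the closed set $\Gamma_k=B_k\cup\{v_k=M_k\}$. By continuity of measure, we can choose $\varrho_k>0$ such that
\begin{equation}\label{eq:safe}
\PP_k\big(\operatorname{dist}(X_{\tau_k},\Gamma_k)\le\varrho_k\big)\le e^{-2s_k(R-2)}+2\eps .
\end{equation}
This probability does not depend on the later stages, so stage $k$ is complete.

\medskip\noindent\emph{Step 5: Conclusion.}
On $[\tau_K,T)$ take $\zeta=\nabla u$, so that $E_T=E_{\tau_K}$. Since $E_0=v_0$, inequality~\eqref{eq:track} gives $|E_T-v_K(X_{\tau_K})|\le2K\eps$.

Fix $k$. By~\eqref{eq:safe} and~\eqref{eq:move}, we have $X_{\tau_K}\notin\Gamma_k$ outside an event of $\PP_k$-probability at most $e^{-2s_k(R-2)}+(K+1)\eps$. In that case $v_k(X_{\tau_K})=0$, and hence $v_K(X_{\tau_K})=0$ by~\eqref{eq:zero}. It follows that
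\[
\E_k|Y_T-g(X_T)|^2\le2(\delta+KR)^2\big(e^{-2s_k(R-2)}+(K+1)\eps\big)+8K^2\eps^2 .
\]
Taking $R$ large and then $\eps$ small makes this arbitrarily small for all $k$ at once. Lemma~\ref{lem:disc} and a diagonal argument complete the proof. \qed

\begin{Remark}[On neural networks]
For fixed $N$, the feedback maps constructed in this paper are continuous and grow at most linearly. They are locally uniform limits of ReLU networks with a common linear growth bound, for instance of piecewise linear interpolants. The losses converge by dominated convergence. The counterexamples therefore persist when the controls are ReLU networks of sufficient size.
\end{Remark}

\section{Semidefinite Drivers and Stability Analysis}\label{sec:stability}

We now show that there is no other obstruction. Fix $k$ and interpolate~\eqref{eq:scheme}. For $t\in[t_n,t_{n+1})$, let $Z_t=Z_n$ and
\[
dX_t=\theta_k(t_n,X_n,Z_n)\,dt+dW_t,\qquad dY_t=-H(t_n,X_n,Z_n)\,dt+Z_n\cdot dX_t .
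\]
The errors in the value and in the gradient are $E_t=Y_t-u(t,X_t)$ and $D_t=Z_t-\nabla u(t,X_t)$. We write
\[
\mathcal E:=\cL_N(y,\zeta)^{1/2}+(dh)^{1/2}.
\]
In the next lemma and theorem, $C$ depends only on $T$, $L$ and the operator norms of $A$ and the $\Lambda_k$. In particular it does not depend on $N$, $y$ or $\zeta$.

\begin{lemma}[Error Identity]\label{lem:identity}
There are progressively measurable processes with $|\beta_t|\le C$ and $|r_t|\le C(\sqrt h+|W_t-W_{t_n}|)$ such that
\begin{equation}\label{eq:identity}
dE_t=D_t\cdot(dW_t+\beta_t\,dt)-D_t^\top S_kD_t\,dt+r_t\,dt .
\end{equation}
Let $\widetilde\PP$ be the Girsanov measure under which $\widetilde W=W+\int\beta\,dt$ is a Brownian motion. Then
\begin{equation}\label{eq:mean}
\Big|\,y-u_0-\widetilde\E\int_0^TD_t^\top S_kD_t\,dt\,\Big|\le\widetilde\E\Big[|E_T|+\int_0^T|r_t|\,dt\Big]\le C\mathcal E .
\end{equation}
\end{lemma}
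\begin{proof}
Write $Z_t^*=\nabla u(t,X_t)$. It\^o's formula and~\eqref{eq:pde} give
\[
dE_t=D_t\cdot dX_t-\big[H(t_n,X_n,Z_n)-H(t,X_t,Z_t^*)\big]dt .
\]
Substituting $Z_n=Z_t^*+D_t$, we find
\[
dE_t=D_t\cdot dW_t+\big[-D_t^\top S_kD_t+D_t\cdot\big((A-\Lambda_k)Z_t^*+b_k\big)+J_t\big]dt,
\]
where $J_t=H_0(t,X_t,Z_t^*)-H_0(t_n,X_n,Z_n)$. We apply (A1) with the bounded vector $z=Z_t^*$. Since $|X_t-X_n|\le|W_t-W_{t_n}|+Ch(1+|D_t|)$, this yields
\[
|J_t|\le C|D_t|+C\big(\sqrt h+|W_t-W_{t_n}|\big).
\]
Let $r_t$ be $J_t$ truncated at plus or minus the second term. Then $J_t-r_t$ is the inner product of $D_t$ with a bounded vector parallel to $D_t$, which proves~\eqref{eq:identity}.

Since $\beta$ is bounded, every moment of $d\widetilde\PP/d\PP$ and of its inverse is bounded in terms of $C$ and the order of the moment. By polynomial growth of the control, $\sup_t|D_t|$ has finite moments, so $\int D\cdot d\widetilde W$ is a $\widetilde\PP$-martingale. Taking expectations in~\eqref{eq:identity} gives the first inequality in~\eqref{eq:mean}. The second follows from the Cauchy--Schwarz inequality, because $\E|E_T|^2=\cL_{N,k}$ and $\E|r_t|^2\le Cdh$.
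\end{proof}

\begin{theorem}[Stability Estimate]\label{thm:stability}
The following hold for every $N$, every $y$ and every control $\zeta$.
\begin{enumerate}
\item If some $S_i\succeq0$, then $y\ge u_0-C\mathcal E$.
\item If some $S_j\preceq0$, then $y\le u_0+C\mathcal E$.
\item Suppose that both conditions hold, and let $0<p<1$. Along every drift $\theta_k$ whose matrix $S_k$ is semidefinite,
\[
\bigg(\E\Big[\sup_{t\le T}|E_t|^p+\Big(\int_0^T|D_t|^2dt\Big)^{p/2}\Big]\bigg)^{1/p}\le C_p\,\mathcal E .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Statements (1) and (2) follow from~\eqref{eq:mean} with $k=i$ and $k=j$.

For (3), we now know that $|E_0|\le C\mathcal E$. Since $D^\top S_kD$ has a fixed sign, \eqref{eq:mean} gives $\widetilde\E\int_0^T|D_t^\top S_kD_t|\,dt\le C\mathcal E$. By~\eqref{eq:identity}, the martingale $I_t=\int_0^tD\cdot d\widetilde W$ then satisfies $\widetilde\E|I_T|\le C\mathcal E$. Doob's inequality gives $\widetilde\PP(\sup_t|I_t|>s)\le C\mathcal E/s$ for all $s>0$. Fix $q\in(p,1)$. Integrating this tail bound and applying the Burkholder--Davis--Gundy inequality for continuous martingales, we obtain
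\[
\widetilde\E\sup_{t\le T}|I_t|^q+\widetilde\E\Big(\int_0^T|D_t|^2dt\Big)^{q/2}\le C_q\,\mathcal E^q .
\]
The other terms of~\eqref{eq:identity} have total variation at most $C\mathcal E$ in $L^1(\widetilde\PP)$, so $\widetilde\E\sup_t|E_t|^q$ obeys the same bound. H\"older's inequality with exponent $q/p$ transfers these estimates to $\PP$.
\end{proof}

For the coupled control formulation, statement (1) expresses that no control costs less than the value, as noted in~\cite{AAO1}. Combining Lemma~\ref{lem:disc} with Theorems~\ref{thm:counter} and~\ref{thm:stability} gives the answer to our question.

\begin{corollary}[Classification]\label{cor:class}
The set of zero-loss values is given by the table in Section~\ref{sec:intro}, whether one allows all controls or only state feedbacks. For either class, the following are equivalent.
\begin{enumerate}
\item $\cL_N(y_N,\zeta^N)\to0$ as $N\to\infty$ implies $y_N\to u_0$.
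\item There is $C$ such that $|y-u_0|^2\le C(\cL_N(y,\zeta)+dh)$ for all $N$, $y$ and $\zeta$.
\item $S_i\succeq0$ and $S_j\preceq0$ for some $i$ and $j$, possibly equal.
\end{enumerate}
\end{corollary}

\begin{corollary}[Convergence of Minimizers]\label{cor:conv}
Assume condition (3) of Corollary~\ref{cor:class}, and let $\nabla u$ be Lipschitz in $x$ and $\frac12$-H\"older in $t$. If $\cL_N(y_N,\zeta^N)\le\cL_N(u_0,\nabla u)+O(h)$, then $|y_N-u_0|=O(\sqrt h)$. The errors in Theorem~\ref{thm:stability}(3) are of the same order.
\end{corollary}
\begin{proof}
For $\zeta_n=\nabla u(t_n,\cdot)$ the drifts are bounded, so $|D_t|\le C'(\sqrt h+|W_t-W_{t_n}|)$ with $C'$ independent of $N$. Identity~\eqref{eq:identity} gives $\cL_N(u_0,\nabla u)=O(h)$, and Theorem~\ref{thm:stability} applies.
\end{proof}

\begin{Remark}[On the choice of drifts]
Corollary~\ref{cor:class} has four direct consequences.
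\begin{itemize}
\item Let $A\succeq0$ and $A\ne0$. The coupled loss has $S=A/2$, so every value above $u_0$ is a zero-loss value. This is the side on which failures were observed in~\cite{AAO1}. Adding the decoupled loss, which has $S=-A/2$, removes all wrong values. This justifies the choice made in~\cite[Section 4.1.1]{AAO2}.
\item If $A$ is indefinite, as it can be in a game, the same pair of drifts fails completely. Every real number is a zero-loss value.
\item A single drift is reliable exactly when $\Lambda+\Lambda^\top=A$. Thus simulating with half of the learned control, $\Lambda=A/2$, works for control problems and games alike and needs no additional trajectories.
\item Adding copies of a drift with bounded shifts never changes the zero-loss values.
\end{itemize}
\end{Remark}

\section{Minimizers of the Coupled Loss}\label{sec:minimizers}

Theorem~\ref{thm:counter} leaves open whether the smallest loss on a given grid still occurs near $u_0$. We show that this need not be so for the coupled method. Given the past at time $t_{N-1}$, we have $X_N=\bar X+\Delta W_{N-1}$ with $\bar X$ known, and $Y_N$ is affine in $\Delta W_{N-1}$. Projecting the mismatch onto the Hermite polynomials of degree two gives, for every control,
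\begin{equation}\label{eq:last}
\cL_{N,k}\ge\frac{h^2}2\,\E\big|\nabla^2P_hg(\bar X)\big|^2,
\end{equation}
with the Frobenius norm. A control can thus lower the loss by steering to a region where $g$ is flat, however expensive that region is to reach.

\subsection{Networks with Inputs $(X,Y)$}

\begin{theorem}[Divergence of Minimizers]\label{thm:diverge}
Let $H_0=0$, $A\succeq0$, $A\ne0$, and $\Lambda_k=\lambda_kA$ with $\lambda_k>\frac12$ for all $k$. Let $g\in C^2$ be Lipschitz, with $\nabla^2g\ne0$ almost everywhere and $|\nabla^2g(x)|\le C(1+|x|)^{-\alpha}$ for some $\alpha\in(0,1]$.
\begin{enumerate}
\item The infimum of $\cL_N$ over $y$ and over feedbacks $Z_n=\zeta_n(X_n,Y_n)$ is $o(h^q)$ for every $q$.
\item If $\cL_N(y_N,\zeta^N)=o(h^2)$ for some controls $\zeta^N$, then $y_N\to+\infty$.
\end{enumerate}
In particular, $y_N\to+\infty$ whenever the loss is within a constant factor of that infimum.
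\end{theorem}

The HJB benchmark of~\cite{HJE} has $g(x)=\log((1+|x|^2)/2)$ and, after rescaling time, $A=I$. Its coupled formulation, with $K=1$ and $\lambda_1=1$, satisfies the hypotheses in every dimension $d\ge1$.

\begin{proof}
We begin with (1). Let $q\ge2$ and let $N$ be large. Constants do not depend on $N$.

\medskip\noindent\emph{Step 1: The feedback.}
Let $e$ be a unit eigenvector of $A$ with eigenvalue $a>0$. Put $s_k=(\lambda_k-\frac12)a$, $\bar s=\max_ks_k$ and $Q(z)=\frac12z^\top Az$. Set $\nu=N^{1/4}$ and $\gamma=1+4(q+2)/\alpha$. With $p_n=\nabla g(X_n)$, define
\[
F_n=Y_n-g(X_n)+(T-t_n)Q(p_n),\qquad
\sigma_n=\min\Big\{\frac{F_n^+}{\nu},\sqrt{\frac{F_n^+}{2\bar s}}\Big\},\qquad
Z_n=p_n-\frac{\sigma_n}{\sqrt h}\,e .
\]
Then $Z_n$ is a function of $(X_n,Y_n)$, and $F_N$ is the terminal mismatch. Choose $y$ so that $F_0=N^\gamma$.

Fix $k$ and put $\xi_n=-e\cdot\Delta W_n/\sqrt h$. Substitution into~\eqref{eq:scheme} gives
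\begin{align}
\Delta X_n&:=X_{n+1}-X_n=\Delta W_n+\lambda_ka\sqrt h\,\sigma_ne+O(h),\label{eq:dX}\\
F_{n+1}&=F_n+\sigma_n\xi_n-s_k\sigma_n^2+\sqrt h\,\sigma_n\beta_n+\omega_n .\label{eq:dF}
\end{align}
Here $\beta_n=-e\cdot(b_k+(1-\lambda_k)Ap_n)$ is bounded and known at time $t_n$, and
\[
\omega_n=-\big(g(X_{n+1})-g(X_n)-p_n\cdot\Delta X_n\big)+(T-t_{n+1})\big(Q(p_{n+1})-Q(p_n)\big).
\]
Since $g$ is Lipschitz, we always have $|\omega_n|\le C(1+\sigma_n+|\Delta W_n|)$.

\medskip\noindent\emph{Step 2: The path stays in a flat region.}
Let $G_n$ be the event that $|\Delta W_j|\le\nu\sqrt h/4$ for all $j<n$. Then $\PP(G_N^c)\le CNe^{-c\sqrt N}$. The number $\sigma_0$ is of order $N^{\gamma/2}$, all $\sigma_j$ are nonnegative, and on $G_n$ the noise contributes $O(N^{3/4})$ to $X_n$. Hence~\eqref{eq:dX} gives $e\cdot X_n\ge cN^{(\gamma-1)/2}$ on $G_n$ for $n\ge1$.

On this half-space $|\nabla^2g|\le CN^{-2q-4}$. On $G_{n+1}$ we also have $|\Delta X_n|\le C(1+\sigma_n)$, and $\sigma_n^2\le CF_n^+$. Taylor's formula yields
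\begin{equation}\label{eq:omega}
|\omega_n|\le\eps(1+F_n^+)\quad\text{on }G_{n+1},\qquad \eps:=CN^{-2q-4},
\end{equation}
for $n\ge1$. The bound also holds for $n=0$, because $|\omega_0|\le CN^{-\gamma/2}F_0$ on $G_1$.

\medskip\noindent\emph{Step 3: Contraction.}
If $F_n\le0$, then $F_{n+1}=F_n+\omega_n$. If $F_n>0$, write $F_{n+1}=F_n(1+U_n)+\omega_n$, where
\[
U_n=\frac{\sigma_n\xi_n-s_k\sigma_n^2+\sqrt h\,\sigma_n\beta_n}{F_n}.
\]
On $G_{n+1}$ the three terms are at most $\frac14$, $\frac12$ and $C\sqrt h/\nu$ in absolute value, and the second is negative. Thus $U_n\in[-\frac78,\frac13]$. Moreover, $U_n\le-s_k/(4\bar s)$ once $F_n\ge C_1\nu^2$, for a large constant $C_1$. With~\eqref{eq:omega}, it follows on $G_{n+1}$ that
\[
\min\{F_n,0\}-\eps\le F_{n+1}\le\max\{(1-c)F_n,\ 2C_1\nu^2\}.
\]
Consequently $-N\eps\le F_N\le2C_1\nu^2$ on $G_N$.

On $[-1,\frac13]$ we have $\sqrt{1+U}\le1+U/2-U^2/16$. Conditionally on the past and on $|\Delta W_n|\le\nu\sqrt h/4$, the variable $\xi_n$ has mean zero and variance at least $\frac12$. The conditional mean of $\sqrt{1+U_n}$ is therefore at most
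\[
1-\frac{s_k\sigma_n^2}{2F_n}-\frac{\sigma_n^2}{32F_n^2}+\frac{C\sqrt h}{\nu}\le1-\frac1{32\nu^2}+\frac{C\sqrt h}{\nu}.
\]
The last inequality holds because either $\sigma_n/F_n=1/\nu$ or $\sigma_n^2/F_n=1/(2\bar s)$. Both $\sqrt h/\nu$ and $\sqrt\eps$ are $o(\nu^{-2})$. By~\eqref{eq:omega}, the numbers $m_n=\E[(F_n^+)^{1/2};G_n]$ satisfy $m_{n+1}\le(1-\frac1{64\nu^2})m_n+\sqrt\eps$. Therefore
\[
\E[F_N^2;G_N]\le C\nu^3\big(N^{\gamma/2}e^{-\sqrt N/64}+N\sqrt\eps\big)+N^2\eps^2=o(h^q).
\]

\medskip\noindent\emph{Step 4: The exceptional event.}
Using the general bound on $\omega_n$ and maximizing over $\sigma_n$ in~\eqref{eq:dF} gives $F_{n+1}-F_n\le C(1+|\Delta W_n|^2/h)$. Hence
\[
F_n^+\le\Xi:=N^\gamma+C\sum_{j<N}\big(1+|\Delta W_j|^2/h\big).
\]
Then~\eqref{eq:dF} gives $|F_{n+1}-F_n|\le C\Xi$, so $|F_N|\le CN\Xi$. The fourth moment of this bound is polynomial in $N$. By the Cauchy--Schwarz inequality, $\E[F_N^2;G_N^c]=o(h^q)$, which proves (1).

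\medskip\noindent\emph{Step 5: Proof of (2).}
Suppose that $y_N$ is bounded above along a subsequence, and work with $k=1$. By~\eqref{eq:mean}, $\widetilde\E\int D^\top AD\,dt$ is bounded. Under $\widetilde\PP$ the drift of $X$ is $-\lambda_1AD+O(1)$, and $|AD|^2\le\|A\|D^\top AD$. So the laws of $X_N$ under $\widetilde\PP$ have bounded relative entropy with respect to $\mathcal N(0,TI)$. A further subsequence converges weakly to an absolutely continuous probability measure $\mu$.

By~\eqref{eq:last}, $\nabla^2P_hg(\bar X)\to0$ in $L^2(\PP)$. Since $\nabla^2g$ is bounded and uniformly continuous, $\nabla^2g(X_N)\to0$ in $L^2(\PP)$, and hence in $L^1(\widetilde\PP)$. Thus $\int|\nabla^2g|\,d\mu=0$, which contradicts $\nabla^2g\ne0$ almost everywhere.
\end{proof}

\subsection{Networks with Input $X$}
For state feedbacks, the preference for flat regions can persist on extremely fine grids. Take $d=T=K=1$, $A=\Lambda_1=1$, $H_0=b_1=0$, and
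\[
g(x)=\min\big\{0,\ \tfrac12(x-3R)^2-4R^2\big\}.
\]
After dividing $x$ by $R$ and $u$ by $R^2$, this is a fixed control problem with noise variance $R^{-2}$.

\begin{proposition}\label{prop:noise}
Let $R$ be sufficiently large and $N\le e^{R^2/150}$. Consider any class of controls that contains $\zeta=0$. Every pair $(y,\zeta)$ whose loss is at most twice the infimum over this class satisfies $y\ge u_0+R^2/2$.
\end{proposition}
\begin{proof}
Shifting the Gaussian by $3R/2$ and using Jensen's inequality gives
\[
u_0=-\log\E e^{-g(W_1)}\le\tfrac98R^2+\E\,g(W_1+\tfrac32R)\le-\tfrac74R^2+\tfrac12 .
\]
Since $g$ vanishes on $(-\infty,R/6]$, we have $\cL_N(0,0)\le16R^4e^{-R^2/72}$.

Suppose that $y\le-R^2$ and $\cL_N(y,\zeta)\le1$. Since $\E Y_N\le y$, we have $\E g(X_N)\le1-R^2$. As $g\ge-4R^2$, the event $g(X_N)\le-R^2/2$ has probability at least $1/10$. On this event $X_N$ lies in the interval $\{g<0\}$, at distance at least $R/6$ from its endpoints. With probability at least $1/20$, the point $\bar X$ therefore lies in that interval at distance at least $R/12$ from the endpoints.

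The distribution $g''$ is the indicator of the interval minus masses $\sqrt8R$ at its endpoints. For large $R$ it follows that $(P_hg)''(\bar X)\ge\frac12$ on this event, uniformly in $h\le1$. By~\eqref{eq:last},
\[
\cL_N(y,\zeta)\ge\frac{h^2}{160}\ge\frac{e^{-R^2/75}}{160}>2\cL_N(0,0).
\]
Every pair in the statement thus has $y>-R^2\ge u_0+R^2/2$.
\end{proof}

\section{Conclusion}

Under (A1)--(A3), the deep multi-FBSDE loss controls the error exactly when the quadratic part of one driver is positive semidefinite and that of one driver is negative semidefinite. The condition can be checked before training. It holds for the sum of the coupled and decoupled losses in control problems, and for the single drift that applies half of the learned control in all cases. When it fails, a half-line of wrong values has vanishing loss, and for the coupled loss exact minimization can select wrong values.

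These results concern the population loss and do not address training dynamics or sampling error. They do not cover state-dependent diffusion matrices or solutions with unbounded gradient, such as those of the linear-quadratic examples in~\cite{AAO1,AAO2}. We also do not determine the limit as $N\to\infty$ of the minimizers of the coupled loss over state feedbacks.

\end{document}
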